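# Spectra of P-transformations on Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gowda, Sznajder, and Tao introduced the order **P**, Jordan **P**, and **P**-properties of a linear transformation on a Euclidean Jordan algebra, and showed that each rules out eigenvalues in $(-\infty,0]$. For **P**-matrices, a theorem of Kellogg rules out a whole wedge. We determine the algebras on which the **P**-property imposes no further restriction on the spectrum. Suppose that the algebra has dimension $N$ and exactly $k$ one-dimensional simple summands. Then every self-conjugate list of $N$ numbers outside $(-\infty,0]$ is the spectrum of a **P**-transformation if and only if $k=0$, or $k=1$ and $N$ is odd. The same holds for the Jordan **P**-property. For the product of $\mathbb R^k$ with a simple algebra, we describe all spectra under these two properties, which extends Kellogg's theorem. We also show that the order **P**-property excludes a wedge exactly when all simple summands have rank at most two, and that the three properties are distinct on every nonpolyhedral symmetric cone.

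## 1. Introduction

The **P**-matrices of Fiedler and Pták [3] are the real square matrices with positive principal minors. For a **P**-matrix $M$ of order $n\ge2$, there are three statements about the eigenvalues, each implying the previous one:

1. No eigenvalue lies in $(-\infty,0]$.
2. Every eigenvalue satisfies $|\arg\lambda|<\pi-\pi/n$.
3. The polynomial $\det(tI+M)$ has positive coefficients.

Kellogg [9] proved the second statement and showed that the third characterizes the spectra of **P**-matrices; see also [11].

Gowda, Sznajder, and Tao [8] carried the **P**-matrix concept to a Euclidean Jordan algebra $V$. Their Theorem 11 gives

$$\text{order }\mathbf P\ \Rightarrow\ \text{Jordan }\mathbf P\ \Rightarrow\ \mathbf P\ \Rightarrow\ \text{no eigenvalue in }(-\infty,0].$$

This is the analog of the weakest of the three statements, and the standard examples suggest that more might hold. Lyapunov and Stein transformations with the **P**-property, for instance, have all their eigenvalues in the open right half-plane [4,5]. Later work treats automorphism invariance [6], cone-preserving transformations [7], and matrix criteria on second-order cones [10]. We know of no earlier description of the possible spectra for any nonpolyhedral symmetric cone.

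In this article, we study how far the above theorem can be improved. Put $p_L(t):=\det(tI+L)$, and call a real monic polynomial *admissible* if it is positive on $[0,\infty)$. Thus $p_L$ is admissible whenever $L$ has the **P**-property. We prove the following.

- Let $V$ have dimension $N$ and exactly $k$ one-dimensional simple summands. Every admissible polynomial of degree $N$ equals $p_L$ for some $L$ with the **P**-property if and only if $k=0$, or $k=1$ and $N$ is odd. In that case $L$ can be chosen with the Jordan **P**-property.
- Let $V=\mathbb R^k\times W$ with $W$ simple. For either property, the polynomials $p_L$ are exactly the monic sums $\sum_{j=0}^k t^jp_j(t)$ in which each $p_j$ has degree $\dim W$ and is positive on $[0,\infty)$. The case $W=\mathbb R$ is Kellogg's characterization.
- If $V$ has rank $r$ and all its simple summands have rank at most two, then the order **P**-property forces $-\operatorname{Re}\lambda<5r|\operatorname{Im}\lambda|$ for every eigenvalue $\lambda$. The order of growth in $r$ is optimal. On all other algebras, the order **P**-property excludes no eigenvalue outside $(-\infty,0]$.

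For example, a Jordan **P**-transformation on the $n\times n$ real symmetric matrices, $n\geq 2$, can have all but at most one of its eigenvalues arbitrarily close to $-1$.

Our constructions use two familiar tools: rescaled companion matrices, and the Cayley transform, which was applied to **P**-matrices in [1,12]. The main idea is to write the companion matrix in a basis formed by the Taylor coefficients of a curve of rank-one elements. In that basis, a vector that violates the Jordan **P**-property must be nearly an eigenvector.

Section 2 fixes the notation, and Section 3 develops this idea. Section 4 treats products of $\mathbb R^k$ with a simple algebra. Section 5 treats general algebras, where pairs of odd-dimensional summands require a second construction. Section 6 concerns the order **P**-property.

## 2. Euclidean Jordan algebras and P-properties

### 2.1. Euclidean Jordan algebras

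We follow the terminology of [2,8]. Throughout, $V$ is a Euclidean Jordan algebra with unit $e$ and cone of squares $K$, and $x\le y$ means $y-x\in K$. The properties we study depend only on the Jordan product, so we use the inner product $\operatorname{tr}(x\circ y)$. The primitive idempotents are then the idempotents of norm one. Subalgebras need not contain $e$.

For an idempotent $c$, let $V(c,\alpha):=\{x:c\circ x=\alpha x\}$. The orthogonal projections onto $V(c,1)$, $V(c,\frac12)$, and $V(c,0)$ are denoted by $P_1$, $P_{1/2}$, and $P_0$. Their sum is $I$. We need the following facts from [2, Chapters III–V].

**(F1)** $V$ is a product of simple algebras, its *summands*. The simple algebra of rank one is $\mathbb R$. Those of rank two are the Lorentz algebras $\mathcal L^n$, $n\ge3$. Those of higher rank are algebras of Hermitian matrices, and so contain $\mathcal S^3$. Here $\mathcal S^n$ is the algebra of $n\times n$ real symmetric matrices, and $\mathcal S^2\cong\mathcal L^3$.

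**(F2)** If $V$ is simple and $e_i,e_j$ are distinct members of a Jordan frame, then $V(e_i,\frac12)\cap V(e_j,\frac12)\neq\{0\}$. Each $u$ in this space satisfies $u^2=\frac12\|u\|^2(e_i+e_j)$.

**(F3)** For invertible $x$, the quadratic representation $y\mapsto 2x\circ(x\circ y)-x^2\circ y$ maps $K$ onto $K$.

### 2.2. The three P-properties

**Definition 1** [8]. Let $L:V\to V$ be linear, and write $y=L(x)$. Then $L$ has

1. the *order* **P**-*property* if $x-(x-y)^+\le0\le y+(x-y)^+$ only for $x=0$;
2. the *Jordan* **P**-*property* if $x\circ y\le0$ only for $x=0$;
3. the **P**-*property* if $x=0$ is the only element for which $x$ and $y$ operator commute and $x\circ y\le0$.

**Theorem 2** [8, Theorem 11]. *Each property in Definition 1 implies the next. If $L$ has the **P**-property, then $L$ has no eigenvalue in $(-\infty,0]$, and $\det L>0$.*

In the variables $z=x-y$ and $w=x+y$, the inequalities in items 1 and 2 become, respectively,

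$$\pm w\le|z|\qquad\text{and}\qquad w^2\le z^2. \tag{1}$$

Also, $x$ and $y$ operator commute if and only if $z$ and $w$ do.

**Definition 3.** A pair $(z,w)$ is *dominated* if $w^2\le z^2$. A linear transformation $T$ is *expanding* if $(z,Tz)$ is dominated only for $z=0$.

## 3. Some preliminary results

The first lemma is standard.

**Lemma 4.** *Let $\Pi$ be the orthogonal projection onto a subalgebra $U$. For $a\in U$ and $x\in V$,*

$$\Pi(a\circ x)=a\circ\Pi x,\qquad \Pi(K)\subset K,\qquad(\Pi x)^2\le\Pi(x^2).$$

**Proof.** Multiplication by $a$ is self-adjoint and preserves $U$, so it commutes with $\Pi$. If $x\ge0$, then $\langle\Pi x,a^2\rangle=\langle x,a^2\rangle\ge0$ for all $a\in U$. Hence $\Pi x\ge0$, by self-duality of the cone of $U$. Finally, $\Pi(x^2)=(\Pi x)^2+\Pi((x-\Pi x)^2)$. □

For an admissible polynomial $p(t)=\prod_{i=1}^N(t+\lambda_i)$, put

$$\widehat p(X):=(1+X)^N\,p\Big(\frac{1-X}{1+X}\Big)=\prod_{i=1}^N\big(1+\lambda_i-(1-\lambda_i)X\big).$$

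This polynomial is positive on $[-1,1]$. It has degree $N$ when $p(-1)\ne0$.

**Lemma 5.** *Let $p$ be admissible with $p(-1)\ne0$. Suppose that $T$ is expanding and that its characteristic polynomial is a constant multiple of $\widehat p$. Then $L:=(T-I)(T+I)^{-1}$ has the Jordan **P**-property, and $p_L=p$.*

**Proof.** The eigenvalues of $T$ are $(1+\lambda_i)/(1-\lambda_i)$, so those of $L$ are the $\lambda_i$. If $x=\frac12(T+I)z$, then $x-Lx=z$ and $x+Lx=Tz$. Now use (1). □

*For the rest of this section, $V$ is simple.* Let $\mathcal R$ be the closed set of all real multiples of primitive idempotents, and let

$$d(z):=\operatorname{dist}(z,\mathcal R).$$

Write $z=\lambda c+z_0$, where $\lambda$ is an eigenvalue of largest modulus, $c$ is a corresponding primitive idempotent, and $z_0\in V(c,0)$. Since $|\langle z,c'\rangle|\le|\lambda|$ for every primitive idempotent $c'$, we have $d(z)=\|z_0\|$.

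**Lemma 6.** *If $(z,w)$ is dominated, then $\|w-sz\|\le3d(z)$ for some $s\in[-1,1]$.*

**Proof.** We may assume $z\ne0$. With $c$ as above, let $w=\omega c+w_{1/2}+w_0$ be the Peirce decomposition. Taking inner products of $w^2\le z^2$ with $c$ and with $e-c$ gives

$$\omega^2+\tfrac12\|w_{1/2}\|^2\le\lambda^2,\qquad \tfrac12\|w_{1/2}\|^2+\|w_0\|^2\le\|z_0\|^2.$$

Put $s=\omega/\lambda$. Then $|s|\le1$, and $w-sz=w_{1/2}+w_0-sz_0$ has norm at most $(\sqrt2+1)\|z_0\|$. □

Fix a primitive idempotent $c$ and define

$$\gamma(u):=c+u+P_0(u^2)\qquad\big(u\in V(c,\tfrac12)\big).$$

This is the usual Frobenius parametrization; see [2, Chapter VI]. Direct calculation shows that $\gamma(u)$ is the image of $c$ under the quadratic representation of $c+u$. Automorphisms of $K$ preserve its extreme rays, so (F3) and continuity give $\gamma(u)\in\mathcal R$.

**Lemma 7.** *Let $U$ be a subspace of $V(c,0)$, and let $m=\dim V-\dim U$. There is a polynomial curve $u(t)$ in $V(c,\frac12)$, with $u(0)=0$, such that the coefficients $b_0,\dots,b_{m-1}$ of*

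$$b(t):=\gamma(u(t))=\sum_j t^jb_j$$

*form a basis of a complement of $U$.*

**Proof.** The span of the elements $\gamma(u)$ contains $c$, $V(c,\frac12)$, and all $P_0(u^2)$. By (F2), it contains every primitive idempotent orthogonal to $c$. Hence this span is $V$.

By interpolation, there is a polynomial curve $u(t)$ such that the values of $\gamma(u(t))$ span $V$. The $m$ coordinates of $\gamma(u(t))$ in $V/U$ are linearly independent polynomials. Their Wronskian is therefore nonzero at some point, which we move to $t=0$. This gives the required basis.

It remains to arrange $u(0)=0$. Let $a=u(0)$. Define a linear map $\Lambda$ by $\Lambda c=\gamma(-a)$, by $\Lambda u=u-2P_0(a\circ u)$ on $V(c,\frac12)$, and by $\Lambda=I$ on $V(c,0)$. Then $\Lambda$ is invertible, fixes $U$, and satisfies $\Lambda\gamma(u)=\gamma(u-a)$. So we may replace $u(t)$ by $u(t)-a$. □

Let $b$ be such a curve. For a linear functional $\mu$ on the polynomials of degree at most $m$, write $\mu_j=\mu(X^j)$. For $0<\delta\le1$, put

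$$z_\delta(\mu):=\sum_{j=0}^{m-1}\mu_j\delta^jb_j,\qquad w_\delta(\mu):=\sum_{j=0}^{m-1}\mu_{j+1}\delta^jb_j. \tag{2}$$

Let $\mathrm{ev}_s$ denote evaluation at $s$. Note that $w_\delta(\mathrm{ev}_s)=s\,z_\delta(\mathrm{ev}_s)$.

**Lemma 8.**

(a) *Let $s\in[-1,1]$ and $\rho=\|w_\delta(\mu)-sz_\delta(\mu)\|$. There is a constant $C$, depending only on $b$, such that*

$$|\mu_j-s^j\mu_0|\le C\delta^{1-j}\rho\quad(0\le j\le m),\qquad \|z_\delta(\mu)-\mu_0b(\delta s)\|\le C(\delta\rho+\delta^m|\mu_0|).$$

(b) *Suppose that $\delta_\nu\to0$, that $\mu^{(\nu)}\to\mu$, and that each pair $(z_{\delta_\nu}(\mu^{(\nu)}),w_{\delta_\nu}(\mu^{(\nu)}))$ is dominated. Then $\mu$ is a real multiple of $\mathrm{ev}_s$ for some $s\in[-1,1]$.*

**Proof.** (a) Since $b_0,\dots,b_{m-1}$ are independent, $\mu_{j+1}-s\mu_j=O(\delta^{-j}\rho)$ for $j<m$. The first estimate follows by induction. Substituting it in (2) gives the second, because $b(\delta s)=\sum_{j<m}(\delta s)^jb_j+O(\delta^m)$.

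(b) For a dominated pair of the form (2), choose $s$ by Lemma 6. As $\mu_0b(\delta s)\in\mathcal R$, part (a) gives $\rho\le3C(\delta\rho+\delta^m|\mu_0|)$. Hence $\rho=O(\delta^m|\mu_0|)$ for small $\delta$. By (a) again, $\mu_j-s^j\mu_0=O(\delta|\mu_0|)$ for all $j\le m$. Now pass to a subsequence along which $s$ converges. □

## 4. Products of $\mathbb R^k$ with a simple algebra

**Theorem 9.** *Let $V=\mathbb R^k\times W$, where $k\ge0$ and $W$ is a Euclidean Jordan algebra of dimension $m\ge0$.*

(a) *If $L$ has the **P**-property, then $p_L$ has the form*

$$\sum_{j=0}^kt^jp_j(t),\qquad\deg p_j=m,\quad p_j>0\text{ on }[0,\infty). \tag{3}$$

(b) *If $W$ is simple, then every monic polynomial of the form (3) equals $p_L$ for some $L$ with the Jordan **P**-property.*

*In particular, on a simple algebra $V$, every admissible polynomial of degree $\dim V$ occurs.*

**Proof.** (a) For $S\subset\{1,\dots,k\}$, let $L_S$ be the compression of $L$ to $\mathbb R^S\times W$. Let $\Pi$ be the projection onto $W$. Expanding the determinant gives

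$$p_L(t)=\sum_St^{k-|S|}\det(L_S+t\Pi).$$

The **P**-property passes to compressions to direct factors, because products and operator commutativity are determined componentwise. It also passes from $L_S$ to $L_S+t\Pi$ for $t\ge0$, because $x$ operator commutes with $\Pi x$ and $x\circ\Pi x\ge0$. By Theorem 2, $\det(L_S+t\Pi)>0$ for $t\ge0$. The coefficient of $t^m$ is the determinant of the compression to $\mathbb R^S$, which is also positive. (An empty determinant is $1$.) Grouping terms by $|S|$ gives (3).

(b) Let $p$ be the given polynomial, and let $N=k+m$. Positive multiples of a Jordan **P**-transformation have the same property, and the form (3) is preserved by rescaling $t$. So we may assume $p(-1)\ne0$.

For $\theta>0$, consider the linear map

$$(q_0,\dots,q_k)\mapsto\sum_{j=0}^k(\theta-X)^j(\theta+X)^{k-j}q_j(X),\qquad\deg q_j\le m. \tag{4}$$

It maps onto the polynomials of degree at most $N$. For $\theta=1$, (3) provides a preimage of $\widehat p$ with every $q_j$ positive on $[-1,1]$. By surjectivity and continuity, such a preimage also exists for some $\theta>1$. Fix this $\theta$ and these $q_j$.

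Apply Lemma 7 to $W$ with $U=\{0\}$. We define

$$T_\delta\big(z_1,\dots,z_k,z_\delta(\mu)\big)=\big(w_1,\dots,w_k,w_\delta(\mu)\big)$$

by the equations

$$\mu(q_j)=a_j-a'_{j+1}\qquad(0\le j\le k), \tag{5}$$

where $a_i=\theta z_i+w_i$ and $a_i'=\theta z_i-w_i$ for $1\le i\le k$, and $a_0=a'_{k+1}=0$.

We shall use the following observation three times. If $a_i'=\rho_ia_i$ for all $i$, then (5) telescopes to

$$\sum_{j=0}^k\rho_1\cdots\rho_j\,\mu(q_j)=0. \tag{6}$$

Conversely, given $\mu$ and the $\rho_i$ satisfying (6), there is exactly one such solution $(a_1,\dots,a_k)$ of (5). It is zero if $\mu=0$.

*$T_\delta$ is well defined.* The argument of $T_\delta$ determines the $z_i$ and $\mu_0,\dots,\mu_{m-1}$. Thus (5) is a square linear system for $\mu_m,w_1,\dots,w_k$. If the argument is zero, we may take all $\rho_i=-1$. Then (6) says that $\mu_m$ times the leading coefficient of $\widehat p$ vanishes. So $\mu=0$ and all $w_i=0$, and the system is nonsingular.

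*The characteristic polynomial.* Let $\tau\ne-\theta$ be a complex root of $\widehat p$. Taking $\mu=\mathrm{ev}_\tau$ and $\rho_i=(\theta-\tau)/(\theta+\tau)$ produces an eigenvector with eigenvalue $\tau$. If there are $N$ distinct such roots, the characteristic polynomial is therefore a multiple of $\widehat p$. The general case follows by continuity in the $q_j$, since (4) is onto.

*$T_\delta$ is expanding for small $\delta$.* Otherwise, there are nonzero dominated pairs along a sequence $\delta\to0$. Normalize the corresponding vectors $(\mu,(z_i),(w_i))$ and take a limit. The limit is a nonzero solution of (5) with $|w_i|\le|z_i|$. By Lemma 8(b), $\mu=\alpha\,\mathrm{ev}_s$ with $s\in[-1,1]$. Since $\theta>1$, we can write $a_i'=\rho_ia_i$ with $\rho_i>0$. As every $q_j(s)>0$, (6) forces $\alpha=0$. The whole solution is then zero, a contradiction.

Lemma 5 completes the proof. □

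**Example.** On $\mathcal S^2$ no limit is needed. For a linear form $\ell$, let

$$Z=\begin{bmatrix}a&b\\b&c\end{bmatrix},\qquad T(Z)=2\begin{bmatrix}b&c\\c&\ell(a,b,c)\end{bmatrix}.$$

Suppose that $Z\ne0$ and $T(Z)^2\le Z^2$. If $Z$ were invertible, then $Z^{-1}T(Z)$ would be a contraction with first column $(0,2)^{\mathrm T}$, which is impossible. So $Z$ has rank one. Since $T(Z)$ vanishes on $\ker Z$, we get $T(Z)=sZ$ with $|s|\le1$. Thus $T$ is expanding exactly when it has no eigenvalue in $[-1,1]$. As $T/2$ is a companion matrix, its characteristic polynomial can be prescribed freely.

## 5. General algebras

The main result of the paper is the following.

**Theorem 10.** *Let $V$ have dimension $N$ and exactly $k$ one-dimensional summands. The following are equivalent:*

(i) *Every admissible polynomial of degree $N$ equals $p_L$ for some $L$ with the Jordan **P**-property.*

(ii) *Every admissible polynomial of degree $N$ equals $p_L$ for some $L$ with the **P**-property.*

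(iii) *Either $k=0$, or $k=1$ and $N$ is odd.*

Direct sums of the transformations in Theorem 9 do not suffice, because each odd-dimensional summand would contribute a real eigenvalue. The next two lemmas couple such summands in pairs. In the first, the two summands carry ratios $s$ and $t$, and the coupling creates a large term proportional to $(s-t)^2$ that forces these ratios to be close.

**Lemma 11.** *Let $W$ be simple of odd dimension $m\ge3$, let $n\ge3$ be odd, and let $\kappa\ge1$. Let $\chi$ be a real monic polynomial of degree $m+n$ without real roots. Then there is a linear transformation $T$ on $W\times\mathcal L^n$, with characteristic polynomial $\chi$, that has the following property. If $T(z,\xi)=(w,\xi')$, the pair $(z,w)$ is dominated, and*

$$\|\xi'-t\xi\|\le\kappa\,d(\xi)\quad\text{for some }t\in[-1,1], \tag{7}$$

*then $z=0$ and $\xi=0$.*

**Proof.** *Step 1: the construction.* Factor $\chi=ghq$ into real monic polynomials of degrees $m-3$, $6$, and $n-3$. Write $h=\sum h_iX^i$.

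Choose a matrix $Q$ with characteristic polynomial $q$ such that

$$\|Q\zeta\|\le(2\kappa+1)\|\zeta\|\ \Longrightarrow\ |\zeta_1|\ge\tfrac12\|\zeta\|. \tag{8}$$

A companion matrix, diagonally rescaled so that $(Q\zeta)_j=\zeta_{j+1}/\epsilon$ for $j<n-3$, will do for small $\epsilon>0$. If $n=3$, omit $Q$ and read $\zeta=0$, $\zeta_1=0$ below.

For $\xi=(x_0,\dots,x_{n-1})\in\mathcal L^n$, put $a=x_0+x_1$, $\omega=x_0-x_1$, and $y=(x_2,\dots,x_{n-1})$. The eigenvalues of $\xi$ are those of $\begin{bmatrix}a&\|y\|\\ \|y\|&\omega\end{bmatrix}$, and $d(\xi)$ is the smaller of their moduli. Hence

$$d(\xi)\le|\omega|+\|y\|,\qquad d(\xi)\le\big|\omega-\|y\|^2/a\big|\quad(a\ne0). \tag{9}$$

Let $G$ be large, and put

$$A=G^8,\qquad B=G^3,\qquad M=G^{12}=GAB.$$

Introduce coordinates $(u,v,\omega,\zeta)\in\mathbb R^3\times\mathbb R^{n-3}$ on $\mathcal L^n$ by

$$a=A^2(Bu-v),\qquad y=(ABv,\zeta).$$

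Primes will denote the coordinates of $\xi'$. Define

$$\begin{aligned}
f_3(s)&=Bs^2+s^3,&f_2(s)&=M+(h_5-B)s^3,\\
f_1(s)&=-2Ms+h_4s^3,\qquad&f_0(s)&=Ms^2+h_3s^3+h_2s^2+h_1s+h_0,
\end{aligned}$$

and $f(s,t)=\sum_if_i(s)t^i$. Then $f(t,t)=h(t)$, and for $s,t\in[-1,1]$,

$$f(s,t)=M(s-t)^2+h(t)+O(B|s-t|). \tag{10}$$

In this proof, implied constants depend only on $\kappa$, $h$, and $Q$.

Apply Lemma 7 to $W$ with $U=\{0\}$. Define $T_\delta(z_\delta(\mu),\xi)=(w_\delta(\mu),\xi')$ by $\zeta'=Q\zeta$ and

$$\omega=\mu(gf_3),\quad Mu-\omega'=\mu(gf_2),\quad -M(v+u')=\mu(gf_1),\quad Mv'+G^2\zeta_1=\mu(gf_0). \tag{11}$$

Since $gf_3$ is monic of degree $m$, the first equation determines $\mu_m$. The others determine $\omega'$, $u'$, and $v'$.

Suppose that $\mu=\mu_0\,\mathrm{ev}_s$, and put $\alpha=\mu_0g(s)$. Multiplying the equations in (11) by $t^3,t^2,t,1$ and adding gives

$$\alpha f(s,t)=G^2\zeta_1-t^2(\omega'-t\omega)-tM(u'-tu)+M(v'-tv). \tag{12}$$

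The subspace $\zeta=0$ is invariant under $T_\delta$, and $Q$ acts on the quotient. For a complex root $\tau$ of $gh$, take $\mu=\mathrm{ev}_\tau$, $\zeta=0$, and $\xi'=\tau\xi$. Solve the first three equations of (11) for $\omega,u,v$. The fourth is then equivalent to (12) with $s=t=\tau$, which holds. So $\tau$ is an eigenvalue on this subspace. It follows that $T_\delta$ has characteristic polynomial $ghq$, first when $gh$ has distinct roots and then always, by continuity.

*Step 2: evaluation functionals.* We claim the following for large $G$. If $\mu=\mu_0\,\mathrm{ev}_s$ with $s\in[-1,1]$, and if (7), (11), and $\zeta'=Q\zeta$ hold, then $\mu=0$ and $\xi=0$.

Write $d=d(\xi)$. From (7) and $A\ge B$,

$$\omega'-t\omega=O(d),\qquad v'-tv=O\Big(\frac d{AB}\Big),\qquad u'-tu=O\Big(\frac d{AB^2}\Big).$$

Also $\zeta=O(d)$, because $Q$ has no real eigenvalue. Thus (12) gives

$$\alpha f(s,t)=G^2\zeta_1+O(Gd). \tag{13}$$

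Since $AB^2\ge M$, the first three equations of (11) give

$$\omega=\alpha(Bs^2+s^3),\quad u=\alpha+O(\varepsilon),\quad v=\alpha(2s-t)+O(\varepsilon),\qquad\varepsilon:=\frac{B|\alpha|+d}M. \tag{14}$$

We first show that $d=O(AB|\alpha|)$.

- If $\|\zeta\|\le d/2$, then (9) and (14) give $d\le2|\omega|+2AB|v|=O(AB|\alpha|+d/G)$.
- If $\|\zeta\|>d/2$, then (7) and (8) give $|\zeta_1|>d/4$. Hence (13) yields $G^2d=O(M|\alpha|+Gd)$.

In both cases the bound follows for large $G$.

If $\alpha=0$, then $\mu=0$, $d=0$, and $\zeta=0$, and (14) gives $\xi=0$. So suppose $\alpha\neq0$, and scale so that $\alpha=1$. Then $\varepsilon=O(1/G)$, so $a\ge A^2B/2$ and $\|\zeta\|^2/a=O(d/A)$. The second inequality in (9) now gives

$$d\le2\left|\omega-\frac{Bv^2}{u-v/B}\right|.$$

In particular $d=O(B)$, which improves the bound on $\varepsilon$ to $O(B/M)=O(B^{-3})$. Therefore

$$\frac{Bv^2}{u-v/B}=Bv^2+v^3+O(1/B),\qquad v-s=s-t+O(B^{-3}).$$

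Comparing with $\omega=Bs^2+s^3$, we obtain $d=O(B|s-t|+1/B)$. By (10) and (13),

$$G^{12}(s-t)^2+h(t)=O\big(G^5|s-t|+G^{-1}\big)=O(G^{-1})\big(G^{12}(s-t)^2+1\big).$$

This is impossible for large $G$, since $h$ has a positive minimum on $[-1,1]$. The claim is proved.

*Step 3: the choice of $\delta$.* Fix such a $G$. Suppose that $T_\delta$ fails to have the stated property along a sequence $\delta\to0$. Normalize the corresponding nonzero vectors $(\mu,\xi)$, and pass to a subsequence along which they and $t$ converge. Conditions (7), (11), and $\zeta'=Q\zeta$ do not involve $\delta$, so they hold in the limit. By Lemma 8(b), the limit contradicts Step 2. □

**Lemma 12.** *Let $W_1$ and $W_2$ be simple algebras of odd dimensions at least three. Every real monic polynomial $\chi$ of degree $\dim W_1+\dim W_2$ without real roots is the characteristic polynomial of an expanding transformation on $W_1\times W_2$.*

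**Proof.** If $W_2$ has rank two, use Lemma 11 with $\kappa=3$, together with Lemma 6.

Otherwise, $W_2$ contains $\mathcal S^3$ as the real symmetric matrices in a $3\times3$ diagonal block. Let $c=\operatorname{diag}(1,0,0)$, and let $U\cong\mathcal L^3$ be the complementary $2\times2$ block of $\mathcal S^3$. The norm and the function $d$ of $U$ agree with those of $W_2$. Let $m=\dim W_2-3$, which is even. Take a curve $b$ from Lemma 7, and let $\pi$ be the projection onto $U$ along $\operatorname{span}\{b_0,\dots,b_{m-1}\}$.

Factor $\chi=\chi_1q$ with $q$ real and monic of degree $m$. Let $T_1$ on $W_1\times U$ be given by Lemma 11, for $\chi_1$ and $\kappa=3\|\pi\|$. Write $T_1(z_1,\xi)=(w_1,\xi')$.

For $\eta>0$, put $D_\eta=P_1+\eta P_{1/2}+\eta^2P_0$. Since $D_\eta\gamma(u)=\gamma(\eta u)$, the curve $D_\eta b$ also satisfies Lemma 7. Its projection is $\pi_\eta=\eta^2\pi D_\eta^{-1}$, which tends to $\pi P_0$ as $\eta\to0$.

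We claim that, for small $\eta$, there are no $z_1\in W_1$, $\xi\in U$, and $y\in W_2$ with

$$\|(z_1,\xi)\|=1,\quad w_1^2\le z_1^2,\quad\|y\|\le5,\quad(P_0y)^2\le\xi^2,\quad\pi_\eta y=\xi'. \tag{15}$$

Otherwise, compactness gives such a triple with $\pi P_0y=\xi'$. By Lemma 6, $\|P_0y-t\xi\|\le3d(\xi)$ for some $t\in[-1,1]$. Applying $\pi$ gives (7), contrary to the choice of $T_1$. Fix such an $\eta$, and from now on let $b$ denote $D_\eta b$.

Define

$$T_\delta\big(z_1,\ \xi+z_\delta(\mu)\big)=\big(w_1,\ \xi'+w_\delta(\mu)\big),\qquad\mu(q)=0.$$

This is the direct sum of $T_1$ and a companion matrix of $q$, so its characteristic polynomial is $\chi$.

Suppose that $T_\delta$ has nonzero dominated pairs along a sequence $\delta\to0$. Write $z=\xi+z_\delta(\mu)$ and $w=\xi'+w_\delta(\mu)$. Choose $s$ by Lemma 6, and put $\Delta=w-sz$. Then $w_\delta(\mu)-sz_\delta(\mu)=(I-\pi_\eta)\Delta$. By Lemma 8(a),

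$$0=\mu(q)=\mu_0q(s)+O(\delta^{1-m}\|\Delta\|).$$

Since $q$ has no real root, $\delta^m\mu_0=O(\delta\|\Delta\|)$. Using Lemma 8(a) again,

$$x:=z-\mu_0b(\delta s)=\xi+O(\delta\|\Delta\|).$$

Now $\|\Delta\|\le3d(z)\le3\|x\|$, so $\|\Delta\|=O(\|\xi\|)$ for small $\delta$. In particular, $\xi=0$ implies $z=0$. We may therefore normalize $\|(z_1,\xi)\|=1$, and then $x-\xi\to0$. Put

$$y:=w-s\mu_0b(\delta s)=sx+\Delta.$$

Then $\|y\|\le4\|x\|\le5$ for small $\delta$. Since $\pi_\eta\Delta=\xi'-s\xi$, we also have $\pi_\eta y-\xi'\to0$.

The element $b(\delta s)$ is a multiple of a primitive idempotent $c_\delta$, and $c_\delta\to c$. The projection $P_0^\delta$ onto $W_2(c_\delta,0)$ annihilates every product with $c_\delta$. By Lemma 4,

$$P_0^\delta(x^2-y^2)=P_0^\delta(z^2-w^2)\ge0.$$

Pass to a convergent subsequence of $(z_1,\xi,y)$. In the limit, Lemma 4 gives $(P_0y)^2\le P_0(y^2)\le\xi^2$. So the limit satisfies (15), a contradiction. □

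**Proof of Theorem 10.** (i) ⇒ (ii) follows from Theorem 2.

(ii) ⇒ (iii): Let $l=\lfloor N/2\rfloor$ and

$$F_\epsilon(t)=\big((t-1)^2+\epsilon\big)^l(t+1)^{N-2l}.$$

For $\epsilon>0$, this polynomial is admissible. By (ii) and Theorem 9(a), it has the form (3) with $m=N-k$. On $[1,2]$ we have $0\le p_j\le F_\epsilon$, so the $p_j$ converge along a sequence $\epsilon\to0$. Their limits are not all zero. They lie between $0$ and $F_0$ on $[1,2]$, and so vanish at $1$ to order at least $2l$. Hence $N-k\ge2l$, which is (iii).

(iii) ⇒ (i): If $N$ is odd, set aside one odd-dimensional summand, choosing $\mathbb R$ if $k=1$. The remaining odd-dimensional summands are even in number and have dimension at least three. Group them in pairs. Then $V$ is a product of blocks, each a simple algebra or such a pair, and at most one block has odd dimension.

An admissible polynomial is a product of admissible quadratics and at most one admissible linear factor. So it splits into admissible factors whose degrees are the dimensions of the blocks. Direct sums preserve the Jordan **P**-property, and we may treat each block separately.

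A simple block is covered by Theorem 9. Consider a pair $W_1\times W_2$ with polynomial $p$. If $p$ has a real root, then it has at least two, counting multiplicity. It then splits into admissible factors of degrees $\dim W_1$ and $\dim W_2$, and Theorem 9 applies again. If $p$ has no real root, then neither does $\widehat p$, and we apply Lemmas 12 and 5. □

## 6. The order P-property

We begin by extending transformations from subalgebras.

**Lemma 13.** *Let $\Pi$ be the orthogonal projection onto a subalgebra $U$. If $L':U\to U$ has one of the properties in Definition 1, then $L:=L'\Pi+I-\Pi$ has the same property on $V$.*

**Proof.** For $x\in V$, let $z=x-Lx$ and $w=x+Lx$. Then $z=\Pi x-L'\Pi x\in U$ and $\Pi w=\Pi x+L'\Pi x$. By Lemma 4, each condition in (1) passes from $(z,w)$ to $(z,\Pi w)$. Operator commutativity passes as well: apply $\Pi$ to $z\circ(w\circ a)=w\circ(z\circ a)$ for $a\in U$. Thus the relevant hypothesis on $x$ gives $\Pi x=0$. Then $z=0$, and (1) forces $w=0$. So $x=0$. □

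**Theorem 14.** *Let $V$ have rank $r$.*

(a) *Suppose that every summand has rank at most two. Then each eigenvalue of an order **P**-transformation on $V$ satisfies*

$$-\operatorname{Re}\lambda<5r\,|\operatorname{Im}\lambda|.$$

*For $r\ge3$, the factor $5r$ cannot be replaced by a number smaller than $\cot(\pi/r)$.*

(b) *Suppose that some summand has rank at least three. Then every $\lambda\in\mathbb C\setminus(-\infty,0]$ is an eigenvalue of an order **P**-transformation on $V$.*

**Proof.** (a) By Theorem 2, we may assume that $\lambda$ is not real. Let $\zeta$ be a complex eigenvector, and let $x=\operatorname{Re}\big(e^{i\theta}\zeta/(1-\lambda)\big)$. A dot will denote $d/d\theta$. Then

$$z:=x-Lx=\operatorname{Re}(e^{i\theta}\zeta)\ne0,\qquad w:=x+Lx=g_1z+g_2\dot z,$$

where $g=g_1+ig_2=(1+\lambda)/(1-\lambda)$. We shall find $\theta$ such that

$$\pm\dot z\le5r|z|. \tag{16}$$

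Given this, $\pm w\le(|g_1|+5r|g_2|)|z|$. The order **P**-property then forces $|g_1|+5r|g_2|>1$. Hence

$$1-|g|^2\le2(1-|g_1|)<10r|g_2|.$$

Multiplying by $|1-\lambda|^2/4$ gives the assertion.

To prove (16), we attach to each summand some functions $\ell(\theta)=\alpha\cos\theta+\beta\sin\theta$ with complex coefficients.

- Suppose that the component of $z$ stays on a line through the origin. Then it equals $\ell(\theta)x_0$ for a fixed $x_0$, and we attach $\ell$.
- Otherwise, the summand has rank two and the component spans a plane. This plane contains a nonzero element of trace zero, so the determinant does not vanish identically on it. We attach the trace $\ell_0$ of the component and the factors $\ell_1,\ell_2$ of its determinant.

At most $3r/2$ functions are attached in all.

A nonzero $\ell$ is a constant multiple of $e^{\pm i\theta}$ or of $\sin(\theta-\theta_0-i\sigma)$, with $\theta_0,\sigma$ real. In the first case $|\dot\ell/\ell|=1$. In the second,

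$$|\dot\ell/\ell|^2=\frac{\cos^2(\theta-\theta_0)+\sinh^2\sigma}{\sin^2(\theta-\theta_0)+\sinh^2\sigma}\le\max\{1,\cot^2(\theta-\theta_0)\}.$$

Choose $\theta$ at distance at least $\pi/(3r)$, modulo $\pi$, from every $\theta_0$. At this point, no nonzero attached function vanishes, and each attached function satisfies $\dot\ell=\nu\ell$ with $|\nu|\le r$.

We now check (16) in each summand, writing $z$ for the component. In the first case above, $\dot z=\nu z$ and (16) is clear. In the second, $z$ and $\dot z$ lie in a copy of $\mathcal S^2$, where we may take $z=\operatorname{diag}(a_1,a_2)$ with $a_1a_2\ne0$. We must show that $H:=|z|^{-1/2}\dot z\,|z|^{-1/2}$ has spectral norm at most $5r$. We have

$$\det(z+\epsilon\dot z)=(1+\epsilon\nu_1)(1+\epsilon\nu_2)\det z,\qquad\operatorname{tr}\dot z=\nu_0\operatorname{tr}z.$$

If $a_1a_2>0$, the eigenvalues of $H$ have moduli $|\nu_1|,|\nu_2|\le r$.

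If $a_1>0>a_2$, write the diagonal entries of $\dot z$ as $u_1a_1$ and $u_2a_2$. Then $u_1+u_2=\nu_1+\nu_2$, and

$$(u_1-u_2)(a_1-a_2)=(2\nu_0-\nu_1-\nu_2)(a_1+a_2).$$

Thus $|\operatorname{tr}H|=|u_1-u_2|\le4r$, while $|\det H|=|\nu_1\nu_2|\le r^2$. The eigenvalues of $H$ therefore have modulus at most $(2+\sqrt5)r<5r$. This proves (16).

For the last assertion, we use the classical cyclic example. Let $S$ be an $r\times r$ cyclic permutation matrix, with one sign changed if necessary so that $\det S=1$. For $\rho>0$, the matrix $I+\rho S$ has determinant $1+\rho^r$, and its other principal minors equal $1$. It is a **P**-matrix, and so has the order **P**-property on $\mathbb R^r$ [8, Theorem 23]. One of its eigenvalues is $1-\rho e^{i\pi/r}$. Extend it from the span of a Jordan frame by Lemma 13, and let $\rho\to\infty$.

(b) For $\lambda>0$, take $\lambda I$. Now let $\lambda$ be nonreal. By (F1) and Lemma 13, we may assume $V=\mathcal S^3$. Identify $\beta=\beta_1+i\beta_2\in\mathbb C$ with

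$$\begin{bmatrix}0&\beta_1&\beta_2\\ \beta_1&0&0\\ \beta_2&0&0\end{bmatrix}.$$

Let $L$ be multiplication by $\lambda$ on this plane and the identity on its orthogonal complement.

Suppose that $z=x-Lx$ and $w=x+Lx$ satisfy $\pm w\le|z|$. Let $\beta$ be the component of $x$ in the plane. Then $z=(1-\lambda)\beta$, and the component of $w$ in the plane is $(1+\lambda)\beta$.

If $\beta\ne0$, choose a nonzero $v\in\mathbb R^2$ orthogonal to $(1-\lambda)\beta$. The vector $(0,v)$ lies in $\ker|z|$. Since $|z|\pm w\ge0$, it also lies in $\ker w$. Hence $v$ is orthogonal to $(1+\lambda)\beta$. This makes $(1+\lambda)/(1-\lambda)$ real, a contradiction. So $\beta=0$, and then $z=w=x=0$. □

By [8, Theorem 23], the three properties coincide when $K$ is polyhedral. No two of them coincide on any other symmetric cone.

**Corollary 15.** *If $K$ is not polyhedral, then neither implication in*

$$\text{order }\mathbf P\ \Rightarrow\ \text{Jordan }\mathbf P\ \Rightarrow\ \mathbf P$$

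*can be reversed on $V$.*

**Proof.** By (F1), $V$ contains a copy of $\mathcal L^3$. A failure of the order **P** or Jordan **P**-property persists under the extension in Lemma 13. So it is enough to work on $\mathcal L^3$.

By Theorem 9, there is a Jordan **P**-transformation with eigenvalues $1$ and $-11\pm i$. By Theorem 14(a), it does not have the order **P**-property.

Next, let $L(x_0,\bar x)=(x_0,J\bar x)$, where $J$ is the rotation by $\pi/2$. This is one of the algebra automorphisms studied in [7]. If $x$ and $Lx$ operator commute, then $\bar x$ and $J\bar x$ are linearly dependent. So $\bar x=0$ and $x\circ Lx=x_0^2e$, and $L$ has the **P**-property. However, $x\circ Lx=0$ whenever $x_0=0$, so $L$ does not have the Jordan **P**-property. □

## Concluding remarks

Theorem 10 lists all algebras on which the eigenvalue statement of [8] is the only spectral consequence of the **P**-property. Together with Theorem 9, it describes the spectra of **P** and Jordan **P**-transformations in all cases but one. The remaining case is that of an algebra that violates condition (iii) of Theorem 10 and has at least two summands of dimension greater than one. There we have only the necessary condition (3).

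For the order **P**-property, Theorem 14 concerns individual eigenvalues. We have not determined the best constant in part (a), or which full spectra occur on a simple algebra of rank at least two.
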